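# The Cost of a Public Seed in Differentially-Private Multi-Party Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi, Dachman-Soled, Kulkarni and Yerukhimovich showed how to release a low-sensitivity statistic privately from a mergeable sketch whose seed is known to all parties. Their framework needs a sketch that is more accurate than the final answer by a factor of order $\epsilon^{-1}\log(1/\beta)$, where $\beta$ is the failure probability.

We remove this requirement. Given an $s$-bit mergeable sketch with $M$ possible estimates and any $\gamma\ge2$, we obtain an $(\epsilon,\delta)$-private protocol, using an ideal secure computation, from $O(R\lceil\log_\gamma(1/\delta)\rceil)$ copies of that sketch, where $R=\lceil\epsilon^{-1}\ln(2M/\beta)\rceil$. The multiplicative error is unchanged. The price, with an honest majority, is an additive error of $O(sR\gamma\log(R\gamma))$ times the sensitivity. The protocol is explicit for symmetric statistics. For other statistics it uses a data-independent noise distribution that we only show to exist.

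We also prove a matching worst-case lower bound for mergeable sketches. Consider constant relative error and statistics of sensitivity 1 and magnitude $D$ over a universe of size $U$, and let $\Lambda=\min(U,1/\delta)$. When $D$ and $\Lambda$ exceed fixed polynomials in the other parameters, privacy with a public seed multiplies the sketch size by $\Theta(\epsilon^{-1}\log(1/\beta)\log\Lambda/\log D)$.

**Keywords:** differential privacy, mergeable sketches, secure computation, lower bounds

## 1 Introduction

Sketches let organizations compute statistics of their combined data at a cost that barely depends on how much data they hold. Each organization compresses its records locally, and only the compressed values enter a secure multi-party computation (MPC). We study the following scenario:

> *Several organizations sketch their records with a common random seed, which the adversary also knows. They want to publish one estimate of a statistic of the union, with differential privacy (DP) for every record.*

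The seed cannot simply be hidden, since every party needs it to produce a sketch that merges with the others. A corrupted party therefore knows exactly how each record affects the sketch.

**Limits of the existing framework.** Choi et al. [3, Theorem 7.7] handle every mergeable sketch by multiplying its estimate by noise. Their theorem has two limitations.

1. *Size.* The noise must cover the whole error of the sketch. To finish with relative error $O(\alpha)$ with probability $1-\beta$, one needs a sketch with error $O(\alpha\epsilon/\log(1/\beta))$, repeated $\Theta(\log(1/\delta))$ times. A sketch whose approximation factor cannot be tuned may be unusable.
2. *Security.* Inputs must be fixed before the seed is drawn, and the adversary is a semi-honest minority.

**Our approach.** We add noise to the input of the sketch. Each party inserts secret phantom records, in bursts whose lengths are powers of two. We show that $O((s/p)\log(1/p))$ phantoms make any $s$-bit mergeable sketch nearly indifferent to one more record: averaged over the seed, its distribution moves by at most $p$ in total variation.

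Once the seeds are revealed, a few copies of the sketch may still depend heavily on a given record. With high probability the total dependence over all copies is small, and a private median hides it.

### 1.1 Our Contribution

Let $s=s(\alpha)$ be the size of a sketch that has relative error $\alpha$ with probability $3/4$ and takes its estimates from a set of size $M$. Let $\Delta$ be the sensitivity of the statistic, $U$ the universe size, and $R=\lceil\ln(2M/\beta)/\epsilon\rceil$. Throughout, $0<\epsilon\le1$. The table gives orders of magnitude for final relative error $O(\alpha)$ and an honest majority.

| | Bits per party | Additive error | Privacy |
|---|---|---|---|
| Choi et al. [3] | $\log\frac1\delta\cdot s\big(\frac{\alpha\epsilon}{\log(1/\beta)}\big)$ | $\frac\Delta\epsilon\log\frac1\beta$, via a lower bound on the statistic | $(\epsilon,\delta)$ |
| Theorem 5.1 | $R\lceil\log_\gamma\frac1\delta\rceil\cdot s(\alpha)$ | $\Delta sR\gamma\log(R\gamma)$ | $(\epsilon,\delta)$ |
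| Corollary 5.2(b) | $R\lceil\log_\gamma U\rceil\cdot s(\alpha)$ | $\Delta sR\gamma\log(R\gamma)$ | pure, with screened seeds |
| Theorem 7.1 (exponential time) | $R\log U\cdot s(\alpha)$ | $\Delta R$ | pure, for every seed |

**A framework that keeps the accuracy of the sketch.** Theorem 5.1 never tunes the sketch. Suppose $s(\alpha)$ is proportional to $\alpha^{-2}$, $M\le1/\beta$ and $\gamma\le1/\delta$. Then it saves a factor of order $\epsilon^{-1}\log(1/\beta)\log\gamma$ over [3], and the saving is larger for costlier sketches. The MPC only merges, evaluates and takes a private median.

Privacy holds even if the datasets depend on the seeds, provided the record in question does not. Corollary 5.2 removes that proviso. Privacy also holds against $N-1$ malicious parties out of $N$, at the cost of a factor $N$ in the additive error.

**A matching lower bound.** Theorem 6.1 applies to every mechanism that decodes a mergeable sketch, however much time it takes. It determines the worst-case overhead up to a constant factor in the regime stated in the abstract (Corollary 6.2). In that regime the factor $1/\epsilon$ is unavoidable, however large the statistic is.

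**A smaller additive error.** Theorem 7.1 removes the factor $s$ from the additive error, using a circuit of size exponential in $R$.

**What is not improved.** Theorem 5.1 needs a larger statistic than [3] does, and it pays a term $\log M$. It is explicit when the statistic is invariant under a transitive group of relabelings of the records. Otherwise it relies on a noise distribution obtained from a fixed-point theorem. As in [3], accuracy is guaranteed only for honest executions on inputs that are independent of the seeds. We have not optimized constants.

### 1.2 Organization

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 analyzes phantom records in one sketch, and Section 5 gives the protocol. The lower bound is in Section 6, and the variant with smaller additive error is in Section 7. Longer proofs appear in the appendices.

## 2 Background and Related Work

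### 2.1 General Transformations

Blocki et al. [2] and Tětek [24] privatize randomized approximation algorithms by adding noise to the output. Tětek obtains pure DP at cost $s(\Theta(\alpha\epsilon))$ for constant $\beta$, with a guarantee that averages over the secret coins of the algorithm. Recent frameworks for continual release [4, 11] solve a harder task. Like [3], all of these shrink the accuracy parameter by at least a factor $\epsilon$.

Linder et al. [19], building on Fang et al. [10], privatize a black-box function by querying it on subsets of the data. Section 7 adapts their monotonization idea. It uses insertions, because records cannot in general be deleted from a sketch.

### 2.2 Private Sketches

Phantom records were used for distinct counting with a secret hash by Smith et al. [23] and Dickens et al. [7]. Public-seed constructions are known for particular tasks, including distinct counting [3, 14, 22] and regression [5]. Such tailored methods can beat our general bound.

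Das and Dasgupta [5] also bound from below the noise needed in regression sketches with a public seed. Space lower bounds for private algorithms in other models appear in [8, 9]. We know of no earlier tight bound on the general overhead of a public seed.

### 2.3 Background on the Techniques

Lemma 4.1 is a Poisson version of the argument behind the entropic proof of Chang's inequality [16]. The identity in Lemma 4.2 is the one behind Marchaud's inequality in approximation theory [6]. Lemma 4.3 uses Nash's fixed-point map [21].

Splitting infinitely divisible noise among the parties follows [3]. Private medians of sketch copies appear in [13], and Lemma B.1 follows the usual proof of amplification by sampling [17]. The linearization step of our lower bound is in the spirit of the reductions from streaming algorithms to linear sketches [15, 18].

## 3 Definitions and Preliminaries

A dataset is a histogram $X\in\mathbb N^{\mathcal X}$ over a universe of $U\ge2$ records, and $|X|$ is its size. We identify a record $x$ with the dataset containing only $x$. A statistic $f\ge0$ has *sensitivity* $\Delta$ if $|f(X+x)-f(X)|\le\Delta$ for all $X$ and $x$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy in nats.

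**Definition 3.1.** *An $s$-bit mergeable sketch consists of a random seed $r$ from a finite set and, for each seed, a map $S_r:\mathbb N^{\mathcal X}\to\{0,1\}^s$ and a binary operation $\oplus$ on $\{0,1\}^s$ with*
$$S_r(X+X')=S_r(X)\oplus S_r(X').$$
*The sketch is* total *if $\oplus$ is associative and commutative on all strings.*

On sketches of actual datasets, $\oplus$ is automatically associative and commutative. Linear sketches with modular counters are total, as are sketches merged by coordinatewise maximum.

**Definition 3.2.** *Let $0<\alpha<1$ and let $\mathcal Y\subset\mathbb R$ have $M$ elements. A sketch with estimators $\mathsf{Eval}_r:\{0,1\}^s\to\mathcal Y$ is $\alpha$-accurate for $f$ up to size $n$ if every $X$ with $|X|\le n$ satisfies*
$$\Pr_r\big[(1-\alpha)f(X)\le\mathsf{Eval}_r(S_r(X))\le(1+\alpha)f(X)\big]\ge3/4.$$

### 3.1 Distributed Differential Privacy

There are $N$ parties, of which at least $h\ge1$ are honest. Party $i$ holds $X_i$, and $X=\sum_iX_i$. The seeds are drawn honestly and published. Each party then sends one message to an ideal MPC functionality, which publishes its output.

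The adversary is computationally unbounded. Its view consists of the seeds, the inputs and coins of the corrupted parties, and the output. A malicious adversary may send arbitrary messages. For circuits of polynomial size, replacing the functionality by a secure protocol [12] gives the computational version of our guarantees, as in [3].

**Definition 3.3.** *Fixed seeds* protect *a record $x$ against a class of adversaries if the following holds for every adversary in the class, all inputs, and every honest party $i$. Replacing $X_i$ by $X_i+x$ changes the probability of each event in the view by a factor between $e^{-\epsilon}$ and $e^\epsilon$.*

The inputs here may depend on the seeds. If each record is protected with probability $1-\delta$, the protocol is distributed $(\epsilon,\delta)$-DP in the sense of [3]. If all records are always protected, it is pure $\epsilon$-DP.

### 3.2 Private Medians

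Given $v_1,\dots,v_k\in\mathcal Y$, let $c(y)=\max(\#\{j:v_j<y\},\#\{j:v_j>y\})$. The exponential mechanism [20] $\mathsf{Med}_\eta$ outputs $y\in\mathcal Y$ with probability proportional to $e^{-\eta c(y)/2}$.

**Lemma 3.4.** *(a) Suppose that, for two lists of length $k$, the counts $\#\{j:v_j<y\}$ differ by at most 1 for every $y\in\mathcal Y$. Then the probabilities of each output are within a factor $e^\eta$. In particular, this applies to lists that differ in one entry.*

*(b) If more than $5k/8$ entries lie in an interval $I$, the output is outside $I$ with probability at most $Me^{-\eta k/16}$.*

*Proof.* In (a), each $c(y)$ changes by at most 1. So each weight, and the sum of the weights, changes by a factor of at most $e^{\eta/2}$. In (b), a median has $c\le k/2$, whereas every $y\notin I$ has $c(y)>5k/8$. □

## 4 Hiding a Record in a Single Sketch

**Phantom records.** Fix a distribution $\nu$ on $\mathcal X$ and an integer $J\ge1$. A sample from $\mathsf{Noise}(T)$ is the dataset
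$$Z=\sum_{x\in\mathcal X}\sum_{\ell=0}^{J-1}C_{x,\ell}\,2^\ell x,\qquad C_{x,\ell}\sim\mathrm{Poisson}\big(T2^{-\ell}\nu(x)\big)\text{ independent}.$$
Its expected size is $TJ$. Independent samples from $\mathsf{Noise}(T)$ and $\mathsf{Noise}(T')$ add up to a sample from $\mathsf{Noise}(T+T')$.

The *influence* of $x$ under seed $r$ is
$$w_r(x)=\mathrm{TV}\big(S_r(Z),\,S_r(Z+x)\big),\qquad Z\sim\mathsf{Noise}(T).$$

**Average influence.** A short string cannot be informative about many independent Poisson counts. The following form of this fact is proved in Appendix A.

**Lemma 4.1.** *Let $C=(C_a)$ be finitely many independent Poisson variables with means $\lambda_a>0$, and let $g$ take at most $2^s$ values. Let $P$ be the law of $g(C)$, and let $P_a$ be its law after $C_a$ is increased by one. Then $\sum_a\lambda_a\mathrm{KL}(P_a\|P)\le s\ln2$.*

Applying Pinsker's inequality directly would bound the average influence by $O(\sqrt{s/T})$. The bursts allow us to remove the square root.

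**Lemma 4.2.** *For every seed $r$ and every $\nu$,*
$$\sum_x\nu(x)w_r(x)\le2^{-J}+\frac{s\ln2}{T}.$$

*Proof.* The image of $S_r$ is a finite commutative monoid. Signed measures on it form a commutative algebra under convolution. The unit $1$ is the point mass at the sketch of the empty dataset, and $\|uv\|_1\le\|u\|_1\|v\|_1$.

Let $P$ be the law of the sketch of a sample from $\mathsf{Noise}(T/2)$. Let $\tau$ be the point mass at $S_r(x)$. Then $S_r(Z)$ has law $P^2$, so $w_r(x)=\frac12\|(1-\tau)P^2\|_1$.

Iterating the identity $1-u=\frac12(1-u^2)+\frac12(1-u)^2$ gives
$$1-\tau=2^{-J}\big(1-\tau^{2^J}\big)+\sum_{\ell=0}^{J-1}2^{-\ell-1}\big(1-\tau^{2^\ell}\big)^2.$$
Multiply by $P^2$ and take norms. With Pinsker's inequality $\|P'-P\|_1^2\le2\,\mathrm{KL}(P'\|P)$, we get
$$w_r(x)\le2^{-J}+\frac12\sum_\ell2^{-\ell-1}\big\|(1-\tau^{2^\ell})P\big\|_1^2\le2^{-J}+\frac12\sum_\ell2^{-\ell}\,\mathrm{KL}\big(\tau^{2^\ell}P\,\|\,P\big).$$

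Increasing $C_{x,\ell}$ by one turns $P$ into $\tau^{2^\ell}P$. Apply Lemma 4.1 with the means $(T/2)2^{-\ell}\nu(x)$ for $\nu(x)>0$. It shows that the $\nu$-average of the last sum is at most $2s\ln2/T$. □

**From an average record to every record.** Call $f$ *symmetric* if it is invariant under a group of permutations that acts transitively on $\mathcal X$. Examples are distinct counts, $L_p$ norms of the histogram, and graph invariants with edges as records.

**Lemma 4.3.** *Let $0<p<1$, $T=2s/p$ and $J=\lceil\log_2(2/p)\rceil$. There is a distribution $\nu$ with $\mathbb E_r\,w_r(x)\le p$ for every $x$.*

*If $f$ is symmetric, the uniform $\nu$ works after the sketch is replaced by $X\mapsto S_r(\pi X)$, where $\pi$ is a uniform group element included in the seed. This replacement preserves size, mergeability, totality and accuracy.*

*Proof.* Write $\bar w_\nu(x)=\mathbb E_r\,w_r(x)$. Lemma 4.2 gives $\sum_x\nu(x)\bar w_\nu(x)\le p$ for every $\nu$. Also, $\bar w_\nu(x)$ is continuous in $\nu$, because Poisson laws are continuous in total variation as functions of their means.

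Put $a_\nu(x)=\max(\bar w_\nu(x)-p,0)$ and $A_\nu=\sum_xa_\nu(x)$. By Brouwer's theorem, the map $\nu\mapsto(\nu+a_\nu)/(1+A_\nu)$ has a fixed point. At that point $a_\nu=A_\nu\nu$. If $A_\nu>0$, every $x$ in the support of $\nu$ has $\bar w_\nu(x)>p$, contradicting the average bound. Hence $A_\nu=0$.

In the symmetric case with uniform $\nu$, the datasets $\pi Z$ and $Z$ have the same law. The influence of $x$ under the seed $(r,\pi)$ is therefore $w_r(\pi x)$. Since $\pi x$ is uniform, Lemma 4.2 bounds its expectation by $p$. Accuracy is preserved because $f(\pi X)=f(X)$ and $|\pi X|=|X|$, and the merge operation is unchanged. □

## 5 Multi-party Protocol

Fix $0<\epsilon\le1$, $0<\beta,\delta\le1/2$ and $\gamma\ge2$. The protocol uses these parameters:

- $R=\lceil\ln(2M/\beta)/\epsilon\rceil$ and $W=\lceil\log_\gamma(1/\delta)\rceil$.
- $k=128RW$ copies, and median parameter $\eta=\epsilon/(2W)$.
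- $p=1/(350R\gamma)$, with $T$, $J$, $\nu$ and the sketch as in Lemma 4.3.
- $B=16NTJ/h=O\big((N/h)\,sR\gamma\log(R\gamma)\big)$.

> **Public:** independent seeds $r_1,\dots,r_k$.
>
> 1. For each $j\in[k]$, party $i$ secretly draws a fresh $Z_{i,j}\sim\mathsf{Noise}(T/h)$ and computes $\sigma_{i,j}=S_{r_j}(X_i+Z_{i,j})$.
> 2. The parties send these sketches to the MPC, which computes $v_j=\mathsf{Eval}_{r_j}(\sigma_{1,j}\oplus\cdots\oplus\sigma_{N,j})$ for each $j$, merging from left to right.
> 3. The MPC outputs $y=\mathsf{Med}_\eta(v_1,\dots,v_k)$.

**Fig. 1.** Private sketching with phantom records.

**Theorem 5.1.** *Let $f$ have sensitivity $\Delta$ and an $s$-bit mergeable sketch that is $\alpha$-accurate up to size $n$, with $M$ possible estimates. The protocol in Figure 1 has the following properties.*

1. *Accuracy: In an honest execution on inputs independent of the seeds, with $|X|\le n-B$, the output satisfies, with probability at least $1-\beta$,*
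$$(1-\alpha)(f(X)-\Delta B)\le y\le(1+\alpha)(f(X)+\Delta B).$$
2. *Privacy: For each record $x$, with probability at least $1-\delta$ the seeds satisfy*
$$\sum_{j=1}^kw_{r_j}(x)\le W.\tag{1}$$
*Seeds satisfying (1) protect $x$ against semi-honest adversaries corrupting at most $N-h$ parties. They also protect $x$ against malicious such adversaries if $h=1$ or the sketch is total.*
3. *Cost: Each party sends $ks$ bits. The MPC performs $(N-1)k$ merges, $k$ evaluations and one private median.*

The proof is in Appendix B. The median is given the budget $\eta\approx\epsilon/W$ for each copy. Although all $k$ copies may depend on $x$, each contributes to the privacy loss only in proportion to its influence. So (1) suffices.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, and against the same adversaries:*

*(a) If $\delta$ is replaced by $\delta/U$ in the parameters, the seeds protect all records simultaneously with probability at least $1-\delta$.*

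*(b) If $\delta=1/(2U)$ and the seeds are conditioned on satisfying (1) for all $x$, the protocol is pure $\epsilon$-DP. It uses $O(R\lceil\log_\gamma U\rceil)$ copies, and accuracy holds with probability at least $1-2\beta$.*

*Proof.* Take a union bound over the records. In (b), the conditioning event has probability at least $1/2$ and does not depend on the data. □

The screening in (b) can be done in the clear, but we do not know how to do it efficiently. Part (a) needs no screening.

### 5.1 Example Instantiations

**Frequency norms.** The $L_2$ norm has sensitivity 1 and is symmetric, and a random cyclic shift of the universe serves as $\pi$. The AMS sketch [1] has $s=O(\alpha^{-2}\log n)$. Rounding its estimate geometrically gives $M=O(\alpha^{-1}\log n)$. Each party simply inserts bursts of uniformly random records. The same recipe applies to any mergeable sketch for an $L_p$ norm with $p\ge1$.

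**Large statistics.** Suppose $f(X)\ge\Delta n^c$ for a constant $c>0$, and $|X|\le n/2$. Suppose also that $s$, $R$, $1/\alpha$ and $N/h$ are $n^{o(1)}$, and that $1/\delta$ is polynomial in $n$. Taking $\gamma=n^{\min(c,1)/2}$ makes $\Delta B=o(\alpha f(X))$ and $W=O(1)$. Then $O(R)$ copies suffice.

**Coarse sketches.** A factor-$c$ approximation is $\frac{c-1}{c+1}$-accurate after rescaling, so Theorem 5.1 preserves any approximation factor. In contrast, the hypothesis of [3, Theorem 7.7] forces the relative error of the sketch below $\epsilon/(8\ln(2/\beta))$.

## 6 A Lower Bound on the Overhead

A *sketch mechanism* of size $s'$ consists of an $s'$-bit mergeable sketch $S'_r$ and a decoder $\mathsf{Dec}_r$ with secret coins. It is $(\epsilon,\delta)$-*private* if
$$X\mapsto\big(r,\ \mathsf{Dec}_r(S'_r(X))\big)$$
is $(\epsilon,\delta)$-DP. This is the information-theoretic version of the requirement in [3], with neighboring inputs fixed before the seed.

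The protocol of [3] and Figure 1 both have this form, since a decoder can draw all the noise itself. The sketch $S'_r$ need not be linear or related to any given non-private sketch.

**Theorem 6.1.** *For all integers $t,b\ge1$ and $D\ge8$, there is a statistic $f$ of sensitivity 1 with values in $[D,2D]$, on a universe of size $U_0\le2t(11D)^b$, with the following properties.*

1. *It has a mergeable sketch of $51200\,t$ bits, with 11 possible estimates, that is $\frac1{10}$-accurate at all sizes.*
2. *Let $0<\epsilon\le1$, $0<\beta\le1/32$ and $0\le\delta\le\beta/(2U_0^2)$. Suppose an $(\epsilon,\delta)$-private sketch mechanism has relative error at most $1/4$ with probability $1-\beta$ on every dataset of size at most $n_0$, for a suitable $n_0=O(U_0^6/\beta)$. Then its size satisfies*
$$s'\ge\frac{tb}{8\epsilon}\ln\frac1{4\beta}.$$

The proof is in Appendix C. The statistic depends on the Hamming weights of blocks of bits, and one record can flip any $b$ bits of a block. Without privacy, it suffices to sample a constant number of bits from each block.

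Mergeability forces a decoder to depend, essentially, on only $s'$ linear functions of the bits. A typical block accounts for $O(s'/t)$ of them. A person who knows the seed can randomize those using $O(1+s'/(tb))$ records, and privacy forbids so few records from changing the answer.

**Corollary 6.2.** *There is an absolute constant $c$ for which the following holds. Let $0<\epsilon\le1$, $0<\beta\le1/32$, $\delta\ge0$ and $s\ge c$. Suppose the integer $D$ and the universe size $U$ satisfy*
$$D\ge\Big(\frac s\epsilon\ln\frac1\beta\Big)^c,\qquad\Lambda:=\min(U,1/\delta)\ge(D/\beta)^c.$$
*Consider statistics of sensitivity 1 with values in $[D,2D]$ that have a mergeable sketch of at most $s$ bits, with at most 11 estimates, that is $\frac1{10}$-accurate at all sizes. In the worst case over this class, the smallest $(\epsilon,\delta)$-private sketch mechanism with relative error $1/4$ and failure probability $\beta$ has size*
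$$\Theta\Big(s\cdot\frac{\log(1/\beta)}\epsilon\cdot\frac{\log\Lambda}{\log D}\Big).$$

*Proof.* For the upper bound, take $N=h=1$ and $\gamma=\sqrt D$. Use Theorem 5.1 if $\Lambda=1/\delta$, and otherwise Corollary 5.2(b) with $\beta/2$. For large $c$ we have $B\le D/10$, so the output lies between $0.81f$ and $1.21f$.

For the lower bound, take $t=\lfloor s/51200\rfloor$ and $b=\lfloor\ln\Lambda/(4\ln(11D))\rfloor$. Both are at least 1 for large $c$. Moreover,
$$2U_0^2/\beta\le8t^2\Lambda^{1/2}/\beta\le\Lambda.$$
Hence $U_0\le U$ and $\delta\le\beta/(2U_0^2)$. Pad the universe with records that $f$ ignores, and apply Theorem 6.1. □

## 7 Reducing the Additive Error

The factor $s$ in the additive error can be removed if computation is unrestricted. The MPC then examines all small insertions into the merged sketch, and no phantoms are needed.

**Theorem 7.1.** *Let $f$, the sketch, $\epsilon$, $\beta$ and $R$ be as in Theorem 5.1, and put $Q=16R$. There is a protocol using $k=\lceil8(Q\ln(U+1)+\ln(2/\beta))\rceil$ copies of the sketch with the following properties.*

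1. *Accuracy: The guarantee of Theorem 5.1 holds with $Q$ in place of $B$.*
2. *Privacy: Every choice of seeds protects every record against $N-1$ semi-honest parties. The same holds for malicious parties if the sketch is total.*
3. *Cost: Each party sends $ks$ bits. The MPC makes $O\big(k(N+(U+1)^{2Q})\big)$ merges and evaluations.*

The proof is in Appendix D.

## 8 Conclusion and Future Work

A mergeable sketch for a low-sensitivity statistic can be made private under a public seed without changing its multiplicative error. For large statistics we determined the worst-case cost in size up to a constant factor.

Three questions remain. Can the distribution of Lemma 4.3 be found efficiently for statistics that are not symmetric? Can a small circuit achieve the additive error of Theorem 7.1? Is the dependence on $M$ optimal when $M$ is much larger than any polynomial in $1/\beta$?

## A Proof of Lemma 4.1

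The Poisson mass function gives
$$\mathbb E\big[C_a\mathbf 1\{g(C)=\sigma\}\big]=\lambda_aP_a(\sigma).$$
So $P_a(\sigma)=0$ whenever $P(\sigma)=0$.

Fix $\sigma$ with $P(\sigma)>0$ and put $\rho_a=P_a(\sigma)/P(\sigma)$. Then $\mathbb E[C_a\mid g(C)=\sigma]=\lambda_a\rho_a$. For real numbers $\theta_a$, Jensen's inequality and the Poisson moment generating function give
$$\exp\Big(\sum_a\theta_a\lambda_a\rho_a\Big)\le\mathbb E\Big[e^{\sum_a\theta_aC_a}\,\Big|\,g(C)=\sigma\Big]\le\frac{\exp\big(\sum_a\lambda_a(e^{\theta_a}-1)\big)}{P(\sigma)}.$$

Take $\theta_a=\ln\rho_a$, letting $\theta_a\to-\infty$ when $\rho_a=0$. This yields
$$\sum_a\lambda_a(\rho_a\ln\rho_a-\rho_a+1)\le\ln\frac1{P(\sigma)}.$$

Now average over $\sigma\sim P$. Each $\rho_a$ has mean 1, and $\rho_a\ln\rho_a$ has mean $\mathrm{KL}(P_a\|P)$. The right side averages to the entropy of $P$, which is at most $s\ln2$. □

## B Proof of Theorem 5.1

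**Lemma B.1.** *Let $V=(V_1,\dots,V_k)$ and $V'=(V'_1,\dots,V'_k)$ each have independent coordinates in $\mathcal Y$, with $\mathrm{TV}(V_j,V'_j)\le w_j$. The probabilities of each output of $\mathsf{Med}_\eta(V)$ and $\mathsf{Med}_\eta(V')$ are within a factor $\exp\big((e^\eta-1)\sum_jw_j\big)$.*

*Proof.* Replace one coordinate at a time. At step $j$, let $g(v)$ be the probability of the chosen output when coordinate $j$ equals $v$, averaged over the other coordinates. Lemma 3.4(a) gives $\max g\le e^\eta\min g$. Hence
$$|\mathbb Eg(V_j)-\mathbb Eg(V'_j)|\le w_j(\max g-\min g)\le w_j(e^\eta-1)\min g.$$
The step therefore changes the probability by a factor of at most $1+w_j(e^\eta-1)$ in either direction. Multiply these factors. □

**Probability of (1).** For fixed $x$, the variables $w_{r_j}(x)$ are independent, lie in $[0,1]$, and have mean at most $p$. Since $kp<W$, the Chernoff bound gives
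$$\Pr\Big[\sum_jw_{r_j}(x)>W\Big]\le\Big(\frac{ekp}W\Big)^W=\Big(\frac{128e}{350\gamma}\Big)^W\le\gamma^{-W}\le\delta.$$

**Privacy.** Fix seeds satisfying (1), the inputs, and the adversary's coins. The adversary learns nothing about the honest messages before the output, so its own messages are now fixed.

Choose a set $H$ of $h$ honest parties that includes the party whose input changes. Condition on the noise of all other parties. The datasets $Z_j=\sum_{i\in H}Z_{i,j}$ are independent samples from $\mathsf{Noise}(T)$.

We claim that there are fixed functions $\phi_j$ such that $v_j=\phi_j(S_{r_j}(Z_j))$ on the first input and $v_j=\phi_j(S_{r_j}(Z_j+x))$ on the second.

- If $h=1$, the message of the party $i$ in $H$ is $S_{r_j}(X_i)\oplus S_{r_j}(Z_j)$ or $S_{r_j}(X_i)\oplus S_{r_j}(Z_j+x)$, respectively. All other messages are fixed.
- If the adversary is semi-honest or the sketch is total, the merge can be reordered. It equals a fixed string merged with $S_{r_j}(Z_j)$ or with $S_{r_j}(Z_j+x)$, respectively.

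Thus the $v_j$ are independent under each input, and their two laws are at distance at most $w_{r_j}(x)$. Since $\eta\le1/2$, we have $e^\eta-1\le2\eta$. Lemma B.1 bounds the privacy loss by $2\eta W=\epsilon$. Averaging over the coins that we fixed preserves this bound.

**Accuracy.** Let $I$ be the interval in the theorem. The total noise in copy $j$ is independent of $r_j$ and has expected size $NTJ/h=B/16$. By Markov's inequality, its size exceeds $B$ with probability at most $1/16$.

Otherwise the noise changes $f$ by at most $\Delta B$, and the noisy dataset has size at most $n$. Hence $\Pr[v_j\notin I]\le1/16+1/4=5/16$.

The copies are independent. By Hoeffding's inequality, at least $3k/8$ of them miss $I$ with probability at most $e^{-k/128}\le e^{-R}\le\beta/2$. Outside this event, Lemma 3.4(b) bounds the failure probability by
$$Me^{-\eta k/16}=Me^{-4\epsilon R}\le\beta/2.$$

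The cost can be read off Figure 1. □

## C Proof of Theorem 6.1

**The statistic.** Let $m=4bD$ and $L=2tm$. View $\mathbb F_2^L$ as $2t$ blocks of $m$ bits. A record is a pair $(i,C)$ with $i\in[2t]$, $C\subseteq[m]$ and $1\le|C|\le b$. It flips the positions $C$ of block $i$. The number of records satisfies
$$L\le U_0\le2t(em/b)^b\le2t(11D)^b.$$

Let $\psi(X)\in\mathbb F_2^L$ be the result of applying all records of $X$ to the zero vector. Let $a_i$ be the fraction of ones in block $i$ of $\psi(X)$. Define
$$\mu=\sum_{i=1}^ta_ia_{t+i},\qquad f(X)=D\big(1+\min(1,4\mu)\big).$$
One record changes $\mu$ by at most $b/m=1/(4D)$, so $f$ has sensitivity 1.

**The non-private sketch.** In each of $q=25600$ repetitions, the seed selects an independent uniform position in every block. The sketch stores these $2tq$ bits of $\psi(X)$, and merging is XOR.

Replace each $a_i$ in the formula for $\mu$ by its sampled bit, and average over the repetitions. This gives $\hat\mu$ with mean $\mu$ and variance at most $\mu/q$. Chebyshev's inequality gives two bounds:

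- If $\mu\le1$, then $|\hat\mu-\mu|\le1/80$ with probability at least $3/4$.
- If $\mu>1$, then $\hat\mu\ge1/4$ except with probability at most $16/(9q)$.

In either case, $D(1+\min(1,4\hat\mu))$ is within $D/20$ of $f$ with probability at least $3/4$. Rounding to the nearest multiple of $D/10$ proves item 1.

For item 2, fix a mechanism of size $s'$ and let
$$g_r(X)=\Pr\big[\mathsf{Dec}_r(S'_r(X))>1.4D\big].$$

**Masking the representation.** For $v\in\mathbb F_2^L$, let $\varphi(v)$ be the dataset with one single-position record for each one of $v$. For a record $x$, put $\bar x=x+\varphi(\psi(x))$. Then $\psi(\bar x)=0$, and $\bar x=2x$ when $x$ is a single-position record.

Let $K=\lceil18bLm(2L+1)/\beta\rceil$. Let $Z=\sum_xc_x\bar x$, where the $c_x$ are independent and uniform in $\{0,\dots,K-1\}$. For every dataset $A$, adding one $\bar x$ to $Z+A$ moves its law by at most $1/K$ in total variation.

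Given $A$, let $A^\circ=\sum_{x\in A}\varphi(\psi(x))$, with multiplicity, so that $|A^\circ|\le b|A|$. Consider the following ways of adding datasets of the form $\bar x$:

- $A+2A^\circ$ arises from $A$ by $|A^\circ|$ such additions.
- $A+2A^\circ$ arises from $A^\circ$ by $|A|$ such additions.
- $A^\circ$ arises from $\varphi(\psi(A))$ by at most $|A^\circ|/2$ such additions.

Therefore $\mathrm{TV}(Z+A,\,Z+\varphi(\psi(A)))\le3b|A|/K$.

Put $F_r(v)=\mathbb E_Z\,g_r(Z+\varphi(v))$ and $\xi=9bL/K$. We have shown that
$$\big|\mathbb E_Z\,g_r(Z+A)-F_r(\psi(A))\big|\le\xi\qquad\text{whenever }|A|\le3L.\tag{2}$$
Every dataset used below has size at most $KU_0(b+1)+3L$. We take this as $n_0$; it is $O(U_0^6/\beta)$.

**Linearization.** Fix $r$. By the pigeonhole principle, some set $\mathcal C$ of at least $2^{L-s'}$ vectors $u$ has a common value of $S'_r(\varphi(u))$.

For $u,u'\in\mathcal C$, mergeability shows that $Z+\varphi(v)+\varphi(u)+\varphi(u')$ and $Z+\varphi(v)+2\varphi(u)$ have the same sketch. By (2),
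$$|F_r(v+u+u')-F_r(v)|\le2\xi.$$

The sums $u+u'$ span a subspace $\mathcal V_r$ of codimension at most $s'$. Each of its elements is a sum of at most $L$ of them. Thus
$$|F_r(v+w)-F_r(v)|\le2L\xi\qquad\text{for all }v\in\mathbb F_2^L,\ w\in\mathcal V_r.\tag{3}$$

**Most blocks have small rank.** For a subspace $\mathcal E$, let $\mathrm{rk}(\mathcal E)$ be the dimension of its image modulo $\mathcal V_r$.

For $i\in[t]$ and $0\le l\le m$, let $\mathcal E_{i,l}$ be spanned by the first $l$ positions of block $i$ and all positions of the blocks in $[t]\setminus\{i\}$. Put
$$\rho_i=\mathrm{rk}(\mathcal E_{i,m})-\mathrm{rk}(\mathcal E_{i,0}).$$

By submodularity of rank, $\rho_i$ is at most the increase in rank when block $i$ is added to blocks $1,\dots,i-1$. Hence $\sum_i\rho_i\le s'$. Let $\kappa=\lfloor4s'/(tb)\rfloor+1$. For every $r$, at most a quarter of the indices $i$ have $\rho_i>\kappa b$.

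**Hybrids.** Let $Y_{i,l}$ be a uniform element of $\mathcal E_{i,l}$ plus the all-ones vector of block $t+i$, drawn independently of $Z$. Put
$$X_{i,l}=Z+\varphi(Y_{i,l}),\qquad G_{r,i}(l)=\mathbb E\,g_r(X_{i,l})=\mathbb E\,F_r(Y_{i,l}).$$
The law of $X_{i,l}$ does not depend on $r$.

We always have $f(X_{i,0})=D$. Also, $f(X_{i,m})=2D$ unless $a_i<1/4$. By Chebyshev's inequality, that exception has probability at most $4/m\le1/8$. Accuracy therefore gives
$$\mathbb E_r\,G_{r,i}(0)\le\beta,\qquad\mathbb E_r\,G_{r,i}(m)\ge\tfrac78(1-\beta)\ge\tfrac34.\tag{4}$$

Define $d_r(X,x)=\max(g_r(X+x)-e^\epsilon g_r(X),0)$. For fixed $X$ and $x$, apply privacy to the event that $d_r(X,x)>0$ and the output exceeds $1.4D$. This gives $\mathbb E_r\,d_r(X,x)\le\delta$. Consequently,
$$\Gamma_{r,i}:=\sum_{l=0}^{m-1}\sum_x\mathbb E\,d_r(X_{i,l},x)\qquad\text{satisfies}\qquad\mathbb E_r\,\Gamma_{r,i}\le mU_0\delta\le\beta/2.$$

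**Crossing a block with few records.** Fix $r$ and $i$ with $\rho_i\le\kappa b$. As $l$ increases by one, $\mathrm{rk}(\mathcal E_{i,l})$ increases by at most one. We can therefore pass from $l=0$ to $l=m$ in at most $\kappa$ strictly increasing steps, each raising the rank by at most $b$.

For a step from $l$ to $l'$, let $C$ be the set of positions at which the rank increases, and let $C'$ be a uniform subset of $C$. Flipping $C'$ in block $i$ of $Y_{i,l}$ gives a vector with the same law as $Y_{i,l'}$ modulo $\mathcal V_r$. The two vectors can thus be coupled to differ by an element of $\mathcal V_r$. Moreover, the flip is either empty or performed by the single record $(i,C')$.

Using (3), then (2), then the definition of $d_r$, we obtain
$$G_{r,i}(l')\le e^\epsilon G_{r,i}(l)+(2L+1)\xi+\sum_x\mathbb E\,d_r(X_{i,l},x).$$

There are at most $\min(\kappa,m)$ steps, and their starting points are distinct. By the choice of $K$, we have $m(2L+1)\xi\le\beta/2$. Iterating gives
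$$G_{r,i}(m)\le e^{\epsilon\kappa}\big(G_{r,i}(0)+\beta/2+\Gamma_{r,i}\big).$$

**Conclusion.** Average over $r$ and a uniform $i$, using the bound $G_{r,i}(m)\le1$ when $\rho_i>\kappa b$. With (4), this gives
$$\tfrac34\le\tfrac14+2\beta e^{\epsilon\kappa}.$$
So $\kappa\ge\epsilon^{-1}\ln(1/(4\beta))\ge2$. Finally, $4s'/(tb)\ge\kappa-1\ge\kappa/2$, which proves item 2. □

## D Proof of Theorem 7.1

**The protocol.** The parties send noiseless sketches under $k$ independent seeds. The MPC merges them into $\sigma=(\sigma_1,\dots,\sigma_k)$.

For a dataset $A$, let $E_\sigma(A)$ be the lower median of the values $\mathsf{Eval}_{r_j}(\sigma_j\oplus S_{r_j}(A))$. For $y\in\mathcal Y$, define
$$G_\sigma(y)=\min_A\Big(|A|+\max\big\{(Q-|A'|)_+:\ E_\sigma(A+A')<y\big\}\Big),$$
where the maximum of the empty set is 0.

This function is nondecreasing in $y$, takes values in $\{0,\dots,Q\}$, and vanishes at $\min\mathcal Y$. Hence there is a list of $Q$ elements of $\mathcal Y$ with exactly $G_\sigma(y)$ entries below each $y$. The MPC outputs $\mathsf{Med}_\epsilon$ of this list.

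Only datasets $A$ and $A'$ of size at most $Q$ affect $G_\sigma$. There are at most $(U+1)^Q$ such datasets, which gives the stated cost.

**Privacy.** Fix the seeds and the adversary's messages. Adding $x$ to an honest input changes $\sigma$ to some $\sigma'$. Under either assumption on the adversary the merges can be reordered, so $E_{\sigma'}(A)=E_\sigma(A+x)$ for all $A$.

Replacing $A$ by $A+x$ shows that $G_\sigma\le G_{\sigma'}+1$. Keeping $A$ and replacing $A'$ by $A'+x$ shows that $G_{\sigma'}\le G_\sigma+1$. Lemma 3.4(a) now gives pure $\epsilon$-DP.

**Accuracy.** Let $I=[(1-\alpha)(f(X)-\Delta Q),\ (1+\alpha)(f(X)+\Delta Q)]$. For each $A$ with $|A|<Q$, Hoeffding's inequality gives $\Pr[E_\sigma(A)\notin I]\le e^{-k/8}$. By a union bound and the choice of $k$, all these values lie in $I$ except with probability $\beta/2$. Assume that they do.

If $y\le\min(I\cap\mathcal Y)$, taking $A$ empty gives $G_\sigma(y)=0$. If $y>\max(I\cap\mathcal Y)$, the empty $A'$ is feasible for every $A$ with $|A|<Q$, so $G_\sigma(y)=Q$.

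The whole list therefore lies in $I$. By Lemma 3.4(b), the output misses $I$ with probability at most $Me^{-\epsilon Q/16}\le\beta/2$. □
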